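\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hw}{\widehat w}
\newcommand{\hs}{\widehat s}

\title{Teacher Supervision and Fixed Representations\\ without Gaussian Assumptions:\\
Exact Risk for Arbitrary Designs, Outcomes and Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision model with a frozen backbone can be trained by fitting a linear head to a mixture of outcomes and teacher outputs. Sudjianto and Burakov computed the finite-sample risk of the least-squares head when inputs and errors are Gaussian and the outcome and teacher are linear. We compute it for every joint distribution with finite second moments. For a representation of dimension $r$, the risk is an integral of explicit population quantities over $2r$ variables, whatever the sample size $n$. The result covers nonlinear teachers, binary outcomes and heavy tails, and through ridge penalties and their limit it covers discrete designs and $n<r$. Under a multivariate-$t$ design it reduces to a double integral. Under small-ball and moment conditions it gives the risk to within $O(r^2/n^2)$ whenever $r/n$ stays away from one; the closest earlier bound is one-sided and has a remainder of order $(r/n)^{3/2}$. For Gaussian representations we also determine how far a nonlinear teacher can move the estimation error from the linear formula: their ratio ranges from zero to about $n^2/\{4r(n-r)\}$. The exact risk contains an interaction between the bias of the teacher and the finite-sample bias of the head, which the linear model lacks and which can reverse the decision to use the teacher.
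\end{abstract}

\section{Introduction}\label{sec:intro}
A candidate-scoring model built on a frozen backbone sees its input through a fixed vector of features. Its head is trained on realized outcomes, on the outputs of a teacher or on both. Teacher outputs may be less noisy than outcomes, but they may also be systematically wrong, so the weight they should receive depends on the risk at the available sample size.

Sudjianto and Burakov \cite[Theorem~4.3]{sb} give this risk exactly for a least-squares head. They assume Gaussian inputs, a linear representation, and an outcome and a teacher that are linear up to Gaussian errors. The regression residual is then independent of the features, and the inverse-Wishart calculation of \cite{breiman} applies. They point out that the independence fails for a nonlinear teacher, and their simulations show that the formula is inaccurate for heavy-tailed inputs \cite[Secs.~7.3 and~9]{sb}.

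Outside that model the available results are limits, bounds or identities conditional on the design. The limiting covariance of misspecified least squares is the sandwich matrix \cite{white}, and higher-order expansions in fixed dimension are classical \cite{rilstone}. Mourtada \cite{mourtada} expresses the well-specified minimax risk under any design as the expected trace of an inverse Gram matrix, and he bounds that trace and the misspecified risk. Jo and Um \cite{jo} give the exact gain from mixing teacher outputs with labels when the training inputs are held fixed. Exact expressions for the density of an estimator exist under regularity conditions \cite{skovgaard}. We know of no earlier formula that evaluates the risk, averaged over the sample, for an arbitrary joint law.

We obtain such a formula by adjoining to the sample a Gaussian matrix whose second moment is the inverse Gram matrix. Given this matrix, the sample is a volume-rescaled sample, in the sense of Derezi\'nski, Warmuth and Hsu \cite{dwh}, from a reweighted population. Several ingredients are known. Gaussian integrals for inverse determinants are standard in random matrix theory \cite{recher}, and with one feature the device is the Laplace-transform method for moments of ratios \cite{sawa}. The expected Gram determinant is due to van der Vaart \cite{vdv}. The means of the least-squares coefficient and of the inverse Gram matrix under volume sampling are in \cite{dw,dwh}. For volume sampling from a finite pool, Rhee, Byun and Seo \cite[Sec.~2]{rhee} give the mean residual sum of squares and write the covariance of the coefficient in terms of the expected product of that sum and the inverse Gram matrix, which they then bound. For independent samples the auxiliary matrix evaluates this product exactly, and this is the step that yields the risk.

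Section~\ref{sec:ls} computes the first two moments of the least-squares coefficient. Section~\ref{sec:rep} contains the main results, the exact risk under mixed supervision (Theorem~\ref{th:main}) and its extension to every law and every sample size (Theorem~\ref{th:ridge}). Section~\ref{sec:gauss} treats arbitrary targets on a Gaussian representation and finds the range of error of the linear formula (Theorem~\ref{th:gauss} and Corollary~\ref{cor:range}). Section~\ref{sec:nongauss} treats scale mixtures and derives an expansion that is uniform in the dimension (Theorem~\ref{th:expansion}).

\section{Estimands}\label{sec:estimands}
Let $(X_i,Y_i,T_i)$, $i=0,\ldots,n$, be independent copies of an input $X$, an outcome $Y$ and a teacher output $T$; index $0$ is the test point. The representation is $Z=A(X)\in\R^r$ for a fixed measurable map $A$. We assume throughout that $Z$, $Y$ and $T$ have finite second moments and that $\E ZZ^\top$ is invertible. A linear change of coordinates then allows us to take
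\[
\E ZZ^\top=I_r .
\]
The features need not be centered, so an intercept is permitted. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $(n)_k=n(n-1)\cdots(n-k+1)$.

For a square-integrable target $V$ put
\[
w=\E[ZV],\qquad e=V-Z^\top w,\qquad S=\sum_{i=1}^nZ_iZ_i^\top,\qquad \hw=S^{-1}\sum_{i=1}^nZ_iV_i .
\]
Subscripts $Y$, $T$ and $\lambda$ refer to the targets $Y$, $T$ and $V_\lambda=(1-\lambda)Y+\lambda T$, where $\lambda\in[0,1]$. With $\eta(X)=\E[Y\mid X]$, the representation loss and the projected teacher bias are
\[
B_A=\E\{\eta(X)-Z^\top w_Y\}^2,\qquad D_A=|\Delta|^2,\qquad \Delta=w_T-w_Y .
\]
Since $\eta(X)-Z^\top w_Y$ is orthogonal to $Z$, the excess risk $\mathcal E_{A,\lambda}=\E\{Z_0^\top\hw_\lambda-\eta(X_0)\}^2$ satisfies
\begin{align}
\mathcal E_{A,\lambda}&=B_A+\E|\hw_\lambda-w_Y|^2\label{eq:risk}\\
&=B_A+\lambda^2D_A+2\lambda\Delta^\top(\E\hw_\lambda-w_\lambda)+\E|\hw_\lambda-w_\lambda|^2.\label{eq:split}
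\end{align}
The first line holds for any fitted coefficient, and the second holds when the risk is finite. In this notation the theorem of \cite{sb} states that, in the Gaussian linear model with $n>r+1$,
\begin{equation}\label{eq:sb}
\mathcal E_{A,\lambda}=B_A+\lambda^2D_A+\frac{r}{n-r-1}\,\E e_\lambda^2 .
\end{equation}
We call the design \emph{nondegenerate} if $\Pr(u^\top Z=0)=0$ for all $u\ne0$. For $n\ge r$ this is equivalent to $S$ being invertible almost surely \cite[Definition~1]{mourtada}.

\section{Least squares with an arbitrary random design}\label{sec:ls}
\subsection{Tilted populations}
For $\Theta\in\R^{r\times2}$ define
\[
k_\Theta(z)=\exp(-|\Theta^\top z|^2),\qquad p_\Theta=\E k_\Theta(Z).
\]
Let $P_\Theta$ be the law with density $k_\Theta(Z)/p_\Theta$ relative to the law of $(X,Y,T)$, and let $\E_\Theta$ denote expectation under independent sampling from $P_\Theta$. The population regression of $V$ on $Z$ under $P_\Theta$ is described by
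\[
C_\Theta=\E_\Theta ZZ^\top,\qquad w_\Theta=C_\Theta^{-1}\E_\Theta[ZV],\qquad
e_\Theta=V-Z^\top w_\Theta,\qquad s_\Theta=\E_\Theta e_\Theta^2 .
\]
These quantities exist and are continuous in $\Theta$, because $0<k_\Theta\le1$. Each is determined by the law of a single observation. For $n\ge r$ put
\begin{equation}\label{eq:nu}
\nu_n(d\Theta)=\pi^{-r}(n)_r\,p_\Theta^n\det C_\Theta\,d\Theta,\qquad
h_\Theta=\tr C_\Theta^{-1}-(n-r)|\Theta|^2 .
\end{equation}
We begin with a standard identity and include its proof.

\begin{lemma}[Expected minors, after \cite{vdv,dwh}]\label{lem:minor}
Let $W_1,\ldots,W_n$ be independent copies of a square-integrable vector $W$, let $F$ be a fixed matrix and let $\mathsf m(\cdot)$ denote a fixed minor. If $\mathsf m(F+x\,\E WW^\top)=\sum_ka_kx^k$, then $\mathsf m(F+\sum_iW_iW_i^\top)$ is integrable with mean $\sum_ka_k(n)_k$.
\end{lemma}
\begin{proof}
Expand the minor by linearity in its rows, assigning each row to $F$ or to one of the matrices $W_iW_i^\top$. A term that assigns two rows to the same $i$ vanishes, since those rows are proportional. In any other term the rows are independent and integrable, so the expectation is obtained by replacing each row by its mean. A given set of $k$ rows can be assigned to distinct indices in $(n)_k$ ways.
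\end{proof}

\begin{lemma}[Mixture representation]\label{lem:mix}
Let the design be nondegenerate and $n\ge r$. Given the sample, draw the two columns of $\Theta$ independently from $N_r(0,S^{-1}/2)$. Then $\Theta$ has law $\nu_n$, and given $\Theta$ the sample has density
\begin{equation}\label{eq:vs}
\frac{\det S}{(n)_r\det C_\Theta}
\end{equation}
relative to $P_\Theta^{\otimes n}$. Moreover $p_\Theta\sim\operatorname{Beta}(n-r+1,r)$, and
\begin{equation}\label{eq:inverse}
\E[\Theta\Theta^\top\mid\text{sample}]=S^{-1},\qquad
\E[S^{-1}\mid\Theta]=\frac{C_\Theta^{-1}}{n-r+1}.
\end{equation}
\end{lemma}
\begin{proof}
The conditional density of $\Theta$ is $\pi^{-r}\det S\,\exp(-\tr\Theta^\top S\Theta)=\pi^{-r}\det S\prod_ik_\Theta(Z_i)$. The joint law is therefore $\pi^{-r}p_\Theta^n\det S\;dP_\Theta^{\otimes n}\,d\Theta$. Lemma~\ref{lem:minor} gives $\E_\Theta\det S=(n)_r\det C_\Theta$, which identifies the marginal and conditional laws. The first identity in \eqref{eq:inverse} holds by construction, and the second follows from \eqref{eq:vs} and $\E_\Theta\adj S=(n)_{r-1}\adj C_\Theta$.

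We have shown that $\nu_{n+j}$ has mass one for each integer $j\ge0$. Hence $\int p_\Theta^j\,d\nu_n=(n)_r/(n+j)_r$. These are the moments of the stated beta law, and they determine a distribution on $[0,1]$.
\end{proof}

The law $P_\Theta$ results from discarding each member of the population with probability $1-k_\Theta(Z)$. The discarded fraction $1-p_\Theta$ has mean $r/(n+1)$, and its distribution is the same for all nondegenerate designs.

\subsection{Moments of the fitted coefficient}
Let $W=(Z^\top,V)^\top$, and let $\Lambda\succeq0$ be such that $S_\Lambda=S+\Lambda$ is invertible. Put
\[
\widetilde S=\diag(\Lambda,0)+\sum_iW_iW_i^\top,\qquad \hw=S_\Lambda^{-1}\sum_iZ_iV_i,\qquad
\hs=\sum_iV_i^2-\hw^\top S_\Lambda\hw .
\]
Until Section~\ref{sec:ridge} we take $\Lambda=0$, so that $\hs$ is the residual sum of squares. Block inversion, extended to $\hs=0$ by continuity, gives
\begin{equation}\label{eq:block}
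\det\widetilde S=\hs\det S_\Lambda,\qquad
\adj\widetilde S=\det S_\Lambda\begin{pmatrix}\hw\hw^\top+\hs S_\Lambda^{-1}&-\hw\\-\hw^\top&1\end{pmatrix}.
\end{equation}
The same identities hold for $\widetilde C_\Theta=\E_\Theta WW^\top$, with $(C_\Theta,w_\Theta,s_\Theta)$ in place of $(S_\Lambda,\hw,\hs)$.

\begin{proposition}[Exact mean and second moment]\label{prop:moments}
Let the design be nondegenerate, $n\ge r$ and $\E[V_1^2\tr S^{-1}]<\infty$. Then
\begin{equation}\label{eq:moments}
\E\hw=\int w_\Theta\,d\nu_n,\qquad
\E\hw\hw^\top=\int\Big[w_\Theta w_\Theta^\top+s_\Theta\big\{C_\Theta^{-1}-(n-r)\Theta\Theta^\top\big\}\Big]d\nu_n ,
\end{equation}
and each term is absolutely integrable.
\end{proposition}
\begin{proof}
Since $|\hw|^2\le(\tr S^{-1})\,\hw^\top S\hw$, we have $|\hw|^2+\hs\tr S^{-1}\le(\tr S^{-1})\sum_iV_i^2$, which is integrable. Lemma~\ref{lem:minor} gives $\E_\Theta\adj\widetilde S=(n)_r\adj\widetilde C_\Theta$ and $\E_\Theta\det\widetilde S=(n)_{r+1}\det\widetilde C_\Theta$. By \eqref{eq:vs} and \eqref{eq:block} these identities read
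\begin{gather*}
\E[\hw\mid\Theta]=w_\Theta,\qquad
\E[\hw\hw^\top+\hs S^{-1}\mid\Theta]=w_\Theta w_\Theta^\top+s_\Theta C_\Theta^{-1},\\
\E[\hs\mid\Theta]=(n-r)s_\Theta .
\end{gather*}
It remains to evaluate $\E[\hs S^{-1}]$. Conditioning first on the sample and then on $\Theta$,
\[
\E[\hs S^{-1}]=\E[\hs\,\Theta\Theta^\top]=\int(n-r)s_\Theta\,\Theta\Theta^\top d\nu_n .
\]
Subtraction gives \eqref{eq:moments}. The three matrices being integrated are positive semidefinite with integrable traces, which proves absolute integrability.
\end{proof}

The two terms of $h_\Theta$ nearly cancel when $n$ is large. The following form removes the cancellation and is better suited to estimates.

\begin{proposition}[Finite-sample sandwich formula]\label{prop:sandwich}
Assume in addition that $n>r$ and $\E[(V^2+|Z|^2)|Z|^2]<\infty$, and put $\Gamma_\Theta=\E_\Theta[e_\Theta^2ZZ^\top]$. If $\tr(C_\Theta^{-1}\Gamma_\Theta\Theta\Theta^\top)$ is $\nu_n$-integrable, then
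\begin{equation}\label{eq:sandwich}
\E|\hw-w|^2=\int\big\{|w_\Theta-w|^2+\tr(C_\Theta^{-1}\Gamma_\Theta\Theta\Theta^\top)\big\}\,d\nu_n .
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:mix} to a sample of size $n-1$. For a continuously differentiable function $F(\Theta)$ with compact support, Gaussian integration by parts given the sample yields $\E[F|\Theta|^2]=\E\tr\{S^{-1}(FI+\tfrac12\nabla F\,\Theta^\top)\}$. By \eqref{eq:inverse} and the compact support both sides are finite, and
\begin{equation}\label{eq:stein}
(n-r)\int F|\Theta|^2d\nu_{n-1}=\int\tr\big\{C_\Theta^{-1}(FI+\tfrac12\nabla F\,\Theta^\top)\big\}d\nu_{n-1}.
\end{equation}
The function $p_\Theta s_\Theta=\min_b\E[(V-Z^\top b)^2k_\Theta(Z)]$ is continuously differentiable by dominated convergence. The derivative in $b$ vanishes at the minimizer, so its gradient is $-2p_\Theta\Gamma_\Theta\Theta$.

Let $\chi$ be smooth with compact support and equal to one on the unit ball, and put $\chi_R=\chi(\Theta/R)$. Take $F=\chi_Rp_\Theta s_\Theta$ in \eqref{eq:stein}. Since $p_\Theta\,d\nu_{n-1}$ is a constant multiple of $d\nu_n$,
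\[
\int\chi_Rs_\Theta h_\Theta\,d\nu_n=\int\chi_R\tr(C_\Theta^{-1}\Gamma_\Theta\Theta\Theta^\top)\,d\nu_n
-\frac12\int s_\Theta\tr(C_\Theta^{-1}\nabla\chi_R\,\Theta^\top)\,d\nu_n .
\]
The last term is bounded by a constant times $\int_{|\Theta|\ge R}s_\Theta\tr C_\Theta^{-1}d\nu_n$, which tends to zero by Proposition~\ref{prop:moments}. Let $R\to\infty$ and use \eqref{eq:moments}.
\end{proof}

\section{Fixed representations}\label{sec:rep}
\subsection{Mixed supervision with arbitrary outcomes and teachers}
Let $w_{Y,\Theta}$ and $w_{T,\Theta}$ be the coefficients of $Y$ and $T$ under $P_\Theta$. Let $s^{YY}_\Theta$, $s^{TT}_\Theta$ and $s^{YT}_\Theta$ be the second moments and the cross moment of the two residuals under that law. We use the condition
\begin{equation}\label{eq:int}
\E[(Y_1^2+T_1^2)\tr S^{-1}]<\infty .
\end{equation}
It holds for all square-integrable targets if the inverse Gram matrix of $n-1$ observations is integrable, because $S\succeq\sum_{i\ge2}Z_iZ_i^\top$. For Gaussian $Z$ this covers $n>r+2$. For Gaussian $Z$ and $n=r+2$ the diagonal entries of $S^{-1}$ are distributed as $1/\chi^2_3$, so H\"older's inequality gives \eqref{eq:int} for targets with eight moments.

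\begin{theorem}[Exact risk with an arbitrary design, outcome and teacher]\label{th:main}
Let the design be nondegenerate, let $n\ge r$ and assume \eqref{eq:int}. Then $\nu_n$ is a probability measure and
\begin{equation}\label{eq:main}
\begin{aligned}
\mathcal E_{A,\lambda}={}&B_A+\int\big|(1-\lambda)w_{Y,\Theta}+\lambda w_{T,\Theta}-w_Y\big|^2\,d\nu_n\\
&+\int h_\Theta\Big[(1-\lambda)^2s^{YY}_\Theta+\lambda^2s^{TT}_\Theta+2\lambda(1-\lambda)s^{YT}_\Theta\Big]d\nu_n .
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:mix} gives the first claim. For the target $V_\lambda$, the coefficient $w_\Theta$ is $(1-\lambda)w_{Y,\Theta}+\lambda w_{T,\Theta}$ and $s_\Theta$ is the bracket in \eqref{eq:main}. Proposition~\ref{prop:moments} gives $\E|\hw_\lambda-w_Y|^2=\int(|w_\Theta-w_Y|^2+h_\Theta s_\Theta)\,d\nu_n$. Substitute in \eqref{eq:risk}.
\end{proof}

\begin{corollary}[Reduction to the linear formula]\label{cor:reduce}
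If the design is nondegenerate and $\E\tr S^{-1}<\infty$, then $\int h_\Theta\,d\nu_n=\E\tr S^{-1}$. In the Gaussian linear model with $n>r+1$, \eqref{eq:main} reduces to \eqref{eq:sb}.
\end{corollary}
\begin{proof}
By \eqref{eq:inverse} the two terms of $h_\Theta$ integrate to $(n-r+1)\E\tr S^{-1}$ and $(n-r)\E\tr S^{-1}$. In the Gaussian linear model $(e_Y,e_T)$ is centered and independent of $Z$. Tilting by a function of $Z$ then changes neither the coefficients nor the residual moments, and $\E\tr S^{-1}=r/(n-r-1)$.
\end{proof}

\begin{corollary}[Optimal teacher weight]\label{cor:opt}
Under the assumptions of Theorem~\ref{th:main} put $\Delta_\Theta=w_{T,\Theta}-w_{Y,\Theta}$. The best weight in $[0,1]$ is the point of that interval nearest to
\begin{equation}\label{eq:opt}
\lambda_{\mathrm{unc}}=\frac{\int\big\{h_\Theta(s^{YY}_\Theta-s^{YT}_\Theta)-\Delta_\Theta^\top(w_{Y,\Theta}-w_Y)\big\}d\nu_n}
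{\int\big\{|\Delta_\Theta|^2+h_\Theta(s^{YY}_\Theta+s^{TT}_\Theta-2s^{YT}_\Theta)\big\}d\nu_n},
\end{equation}
unless the denominator vanishes, in which case all weights have the same risk.
\end{corollary}
\begin{proof}
Write $N$ and $D$ for the numerator and denominator. Expanding \eqref{eq:main} gives $\mathcal E_{A,0}-2\lambda N+\lambda^2D$. Proposition~\ref{prop:moments} for the target $T-Y$ shows that $D=\E|\hw_T-\hw_Y|^2\ge0$. If $D=0$, all the fitted heads coincide almost surely.
\end{proof}

The second term of the numerator is zero in the linear model. It measures whether the teacher moves the head in the direction in which misspecification already displaces it. A corresponding alignment term appears in the fixed-design identity of \cite{jo}; \eqref{eq:opt} accounts for this effect after averaging over the design.

\subsection{Penalized heads, discrete designs and small samples}\label{sec:ridge}
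A penalty removes the need for nondegeneracy, for \eqref{eq:int} and for $n\ge r$. Fix $\Lambda\succ0$ and take $V=V_\lambda$. Put $J=[\,I_r\;\;w_Y\,]\in\R^{r\times(r+1)}$, and for a matrix $N$ of order $r+1$ let
\[
\mathcal Q_\Theta(N)=\tr\{J(\adj N)J^\top\}-|\Theta|^2\det N .
\]
Define the coefficients $a_k(\Theta)$, which do not depend on $n$, by
\[
\mathcal Q_\Theta\{\diag(\Lambda,0)+x\widetilde C_\Theta\}=\sum_{k=0}^{r+1}a_k(\Theta)x^k .
\]

\begin{theorem}[Exact risk for every law and every sample size]\label{th:ridge}
Under the second-moment assumptions of Section~\ref{sec:estimands} alone, and for every $n\ge1$, the ridge head $(S+\Lambda)^{-1}\sum_iZ_iV_{\lambda,i}$ has excess risk
\begin{equation}\label{eq:ridge}
B_A+\pi^{-r}\int_{\R^{r\times2}}\exp(-\tr\Theta^\top\Lambda\Theta)\;p_\Theta^n\sum_{k=0}^{r+1}(n)_k\,a_k(\Theta)\;d\Theta ,
\end{equation}
and the integral converges absolutely. If $\Lambda$ is replaced by $\rho\Lambda$ and $\rho\downarrow0$, then \eqref{eq:ridge} converges in $[0,\infty]$ to the excess risk of the least-squares solution $b$ that minimizes $b^\top\Lambda b$.
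\end{theorem}
\begin{proof}
By \eqref{eq:block}, $\mathcal Q_\Theta(\widetilde S)=\det S_\Lambda\{|\hw-w_Y|^2+\hs\,(\tr S_\Lambda^{-1}-|\Theta|^2)\}$. Under the Gaussian density $\pi^{-r}\det S_\Lambda\exp(-\tr\Theta^\top S_\Lambda\Theta)$ the mean of $|\Theta|^2$ is $\tr S_\Lambda^{-1}$. For every sample, therefore,
\[
|\hw-w_Y|^2=\pi^{-r}\int\exp(-\tr\Theta^\top\Lambda\Theta)\,\mathcal Q_\Theta(\widetilde S)\prod_ik_\Theta(Z_i)\,d\Theta .
\]
The minors of $\widetilde S$ are integrable by Lemma~\ref{lem:minor}, the product is at most one and $(1+|\Theta|^2)\exp(-\tr\Theta^\top\Lambda\Theta)$ is integrable. Fubini's theorem thus applies. Lemma~\ref{lem:minor} under $P_\Theta$ gives
\[
\E\Big[\mathcal Q_\Theta(\widetilde S)\prod_ik_\Theta(Z_i)\Big]=p_\Theta^n\,\E_\Theta\mathcal Q_\Theta(\widetilde S)=p_\Theta^n\sum_k(n)_ka_k(\Theta),
\]
and \eqref{eq:risk} gives \eqref{eq:ridge}.

As $\rho\downarrow0$ the ridge coefficient converges to $b$ for every sample, and its $\Lambda$-norm is at most that of $b$. The risks converge by dominated convergence if $\E|b|^2<\infty$, and by Fatou's lemma otherwise.
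\end{proof}

\section{Gaussian representations with arbitrary targets}\label{sec:gauss}
\subsection{Nonlinear teachers}
In this section $Z\sim N_r(0,I)$, as in \cite{sb}, and the targets are unrestricted. A direct Wishart calculation complements Theorem~\ref{th:main} by showing which property of the residual controls the risk. Let $Q\sim\chi^2_{n-r}$ be independent of the data, and put
\[
\psi(t)=\frac{n(n-2)}{r}\,\E\frac{t}{(t+Q)^2},\qquad
f(z)=\tfrac12\big(\E[e\mid Z=z]-\E[e\mid Z=-z]\big).
\]

\begin{theorem}[Arbitrary targets on a Gaussian representation]\label{th:gauss}
There is an absolute constant $c_0$ such that, for all $r\ge1$, all $n>r+1$ and every square-integrable target,
\begin{gather}
\E\hw-w=n\,\E\frac{eZ}{|Z|^2+Q},\label{eq:gbias}\\
\E|\hw-w|^2=\frac{r}{n-r-1}\big\{\E[e^2\psi(|Z|^2)]+\vartheta\big\},\qquad
|\vartheta|\le\frac{c_0}{n}\,\E f(Z)^2 .\label{eq:gvar}
\end{gather}
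In particular $\vartheta=0$ when $\E[e\mid Z=z]$ is an even function. The mixed risk follows from \eqref{eq:split}.
\end{theorem}
\begin{proof}
We use $\hw-w=\sum_ie_iS^{-1}Z_i$. For $j\le\min(2,r)$ condition on $U=[Z_1\cdots Z_j]$, put $G=U^\top U$ and rotate so that $U=\binom{G^{1/2}}{0}$. Partition $S'=\sum_{i>j}Z_iZ_i^\top$ accordingly. By \cite[Theorem~3.2.10]{muirhead}, the Schur complement $H=S'_{11}-S'_{12}(S'_{22})^{-1}S'_{21}$ has the Wishart law $W_j(I,n-r)$ and is independent of $L=(S'_{22})^{-1}S'_{21}$. Given $S'_{22}$, the columns of $L$ are independent $N(0,(S'_{22})^{-1})$. Hence $\E L=0$ and $\E L^\top L=\frac{r-j}{n-r-1}I$. Block inversion gives $S^{-1}U=\binom{I}{-L}(G+H)^{-1}G^{1/2}$, so
\begin{equation}\label{eq:kernel}
\E[U^\top S^{-2}U\mid U]=\frac{n-j-1}{n-r-1}\,\E[G(G+H)^{-2}\mid G].
\end{equation}
Here we used that $\E[(G+H)^{-2}\mid G]$ commutes with $G$: in an eigenbasis of $G$ it is invariant under sign changes, and hence diagonal.

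For $j=1$, \eqref{eq:kernel} shows that the diagonal terms of $\E|\hw-w|^2$ sum to the first term of \eqref{eq:gvar}. They are finite, because the density of $Q$ is at most $1/2$ and so $\E\{t/(t+Q)^2\}\le1/2$. The same calculation gives $\E[S^{-1}Z_1\mid Z_1]=\E[Z_1/(|Z_1|^2+Q)\mid Z_1]$, which proves \eqref{eq:gbias}.

The kernel $\mathcal K(Z_1,Z_2)=\E[Z_1^\top S^{-2}Z_2\mid Z_1,Z_2]$ is odd in each argument. The off-diagonal terms therefore sum to $n(n-1)\E[f(Z_1)f(Z_2)\mathcal K]$. The Cauchy--Schwarz inequality and the preceding bound give $|\vartheta|\le n^3\E f^2$, which suffices for $n<40$.

Let $n\ge40$ and $r\ge2$, and let $c$ denote absolute constants. The kernel is the off-diagonal entry of \eqref{eq:kernel} with $j=2$. For fixed $H$, expand $G(G+H)^{-2}$ to second order in $D=G-rI$. Concavity of the least eigenvalue shows that, for $0\le s\le1$,
\[
\|(rI+sD+H)^{-1}\|\le\mu:=\tr(G+H)^{-1}+\tr(rI+H)^{-1}.
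\]
The $k$th derivative in $s$ of $(rI+sD+H)^{-2}$ has norm at most $(k+1)!\,\|D\|^k\mu^{k+2}$. The Taylor remainder thus has norm at most
\begin{equation}\label{eq:taylor}
\|D\|^3\mu^4\{3+4(r+\|D\|)\mu\}.
\end{equation}
Each entry of $D$ is a sum of $r$ independent copies of a fixed centered variable with all moments, so $\|D\|$ has $L^{18}$ norm at most $c\sqrt r$. Since $G+H\sim W_2(I,n)$, the diagonal entries of its inverse are distributed as $1/\chi^2_{n-1}$. Jensen's inequality gives $\tr(rI+H)^{-1}\le\E[\tr(G+H)^{-1}\mid H]$. Hence $\mu$ has $L^{18}$ norm at most $c/n$, and by H\"older's inequality \eqref{eq:taylor} has $L^2$ norm at most $cr^{3/2}n^{-4}$. Averaging over $H$, we obtain a polynomial $\Pi(z_1,z_2)$ of total degree at most four with
\begin{equation}\label{eq:hs}
\{\E(\mathcal K-\Pi)^2\}^{1/2}\le\frac{c\,r^{3/2}}{(n-r-1)\,n^3}.
\end{equation}
For $r=1$ we have $\mathcal K=\E[G_{12}(\tr G+Q')^{-2}\mid G]$, where $G=(Z_iZ_l)_{i,l\le2}$ and $Q'\sim\chi^2_{n-2}$. The same expansion, with $\mu=1/Q'$, gives \eqref{eq:hs}.

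Let $\mathcal H$ be the space of odd functions in $L^2(N_r(0,I))$ that are orthogonal to the linear functions. It contains $f$, and it is orthogonal to all polynomials of degree at most two. Every monomial of $\Pi$ has degree at most two in one of its arguments. The compression to $\mathcal H$ of the integral operator $\mathcal K$ therefore equals that of $\mathcal K-\Pi$, and its Hilbert--Schmidt norm is bounded by \eqref{eq:hs}.

This compression is self-adjoint and commutes with the orthogonal group. Each of its eigenspaces with nonzero eigenvalue is thus a sum of copies of the irreducible spaces of spherical harmonics of odd degree, each of which has dimension at least $r$. Its operator norm is consequently at most $r^{-1/2}$ times its Hilbert--Schmidt norm. Multiplying by $n(n-1)$ bounds the off-diagonal terms by $cr\,\E f^2/\{n(n-r-1)\}$, as required.
\end{proof}

For $\E e^2>0$, let $\varrho$ be the ratio of $\E|\hw-w|^2$ to the value $r\,\E e^2/(n-r-1)$ that \eqref{eq:sb} assigns to it.

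\begin{corollary}[Range of error of the linear formula]\label{cor:range}
Let $n>r+2$. Over all square-integrable targets, $\inf\varrho=0$ and
\[
\frac{n(n-2)}{4r(n-r)}\le\sup\varrho\le\frac{n(n-2)}{4r(n-r-2)}+\frac{c_0}{n}.
\]
The same statements hold over deterministic teachers with values in $[0,1]$. If $n>4$ and $\E e^4<\infty$, then
\[
|\varrho-1|\le\Big\{\frac{2n}{r(n-4)}\Big\}^{1/2}\frac{\{\Var(e^2)\}^{1/2}}{\E e^2}+\frac{c_0}{n}.
\]
\end{corollary}
\begin{proof}
The upper bound on the supremum follows from $(t+Q)^2\ge4tQ$ and $\E f^2\le\E e^2$. For the teacher $V=\mathbf 1\{t\le|Z|^2\le t+\epsilon\}$ we have $w=0$ and $f=0$, so $\varrho\to\psi(t)$ as $\epsilon\downarrow0$. Now $\psi(t)\to0$ as $t\to\infty$, and Jensen's inequality gives $\psi(n-r)\ge n(n-2)/\{4r(n-r)\}$.

The variables $|Z|^2/(|Z|^2+Q)\sim\operatorname{Beta}(r/2,(n-r)/2)$ and $|Z|^2+Q\sim\chi^2_n$ are independent. Hence $\E\psi(|Z|^2)=1$ and, by Jensen's inequality,
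\[
\E\psi(|Z|^2)^2\le\frac{(r+2)\,n(n-2)}{r(n+2)(n-4)}\le1+\frac{2n}{r(n-4)} .
\]
Apply the Cauchy--Schwarz inequality to the covariance of $e^2$ and $\psi(|Z|^2)$.
\end{proof}

The estimation term of \eqref{eq:sb} is thus accurate for wide representations when the residual has bounded kurtosis. Without that bound it can be too small by a factor of about $n/(4r)$ for $n\gg r$, even though the design is Gaussian.

\subsection{Binary outcomes}
For Gaussian $Z$ we have $C_\Theta=(I+2\Theta\Theta^\top)^{-1}$, and $\nu_n$ has density proportional to $\det(I_2+2\Theta^\top\Theta)^{-n/2-1}$. For a threshold outcome, \eqref{eq:main} can then be integrated in closed form.

\begin{corollary}[Threshold outcome with a linear teacher]\label{cor:sign}
Let $|u|=1$, $\gamma=\sqrt{2/\pi}$, $Y=\operatorname{sign}(u^\top Z)$ and $T=(\gamma+\delta)u^\top Z$. Then $B_A=1-\gamma^2$ and, for $n>r+1$,
\begin{equation}\label{eq:sign}
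\mathcal E_{A,\lambda}=B_A+\lambda^2\delta^2+\frac{(1-\lambda)^2rB_A}{n-r-1}
+\frac{2\lambda(1-\lambda)\gamma\delta}{n-1}+\frac{2(1-\lambda)^2\gamma^2}{(n-1)(n-2)} .
\end{equation}
\end{corollary}
\begin{proof}
Take $u$ to be the first coordinate vector and put $v=u^\top C_\Theta u$. Since $Z$ is Gaussian under $P_\Theta$, we have $w_{Y,\Theta}=\gamma v^{-1/2}u$ and $s^{YY}_\Theta=1-\gamma^2$. Also $w_{T,\Theta}=(\gamma+\delta)u$ and $s^{TT}_\Theta=s^{YT}_\Theta=0$.

Let $\theta^\top$ be the first row of $\Theta$, let $\Theta'$ consist of the other rows and put $\xi=\sqrt2\,(I_2+2\Theta'^\top\Theta')^{-1/2}\theta$. Cramer's rule and the matrix determinant lemma give $v=1/(1+|\xi|^2)$. Given $\Theta'$, the vector $\xi$ has density proportional to $(1+|\xi|^2)^{-n/2-1}$ on $\R^2$, so $v\sim\operatorname{Beta}(n/2,1)$. Substitute $\E v^{-1/2}=n/(n-1)$, $\E v^{-1}=n/(n-2)$ and $\int h_\Theta\,d\nu_n=r/(n-r-1)$ in \eqref{eq:main}.
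\end{proof}

Formula \eqref{eq:sb} gives only the first three terms of \eqref{eq:sign}, and it recommends a positive teacher weight at every $n$. If $\gamma\delta>rB_A$, every positive weight in fact increases the risk once $n$ is large enough.

\section{Non-Gaussian designs}\label{sec:nongauss}
\subsection{Scale mixtures}
Let $X=\sqrt U X'$, where $X'$ is centered Gaussian and $U>0$ is independent of $X'$ with $\E U=1$ and $\E U^{-1}<\infty$. This includes the multivariate-$t$ laws with more than two degrees of freedom. Let $A$ be linear, and let $Y$ and $T$ be linear in $X$ plus a centered error pair independent of $(U,X')$. Write $v_0$ for the variance of the error in $V_\lambda$, and $v_1=\E e_\lambda^2-v_0$ for the variance of its unrepresented signal. For $x>y>0$ put
\[
\zeta=\{(1+2xU)(1+2yU)\}^{-1/2},\qquad p=\E\zeta,\qquad
b_t=\frac1p\,\E\frac{U\zeta}{1+2tU}\quad(t=0,x,y).
\]

\begin{corollary}[Exact risk under a scale mixture]\label{cor:t}
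For $r\ge2$ and $n>r+1$,
\[
\begin{aligned}
\mathcal E_{A,\lambda}=B_A+\lambda^2D_A+\frac{2^{r-2}(n)_r}{(r-2)!}\iint_{x>y>0}
&(v_0+v_1b_0)\Big\{\frac1{b_x}+\frac1{b_y}+\frac{r-2}{b_0}-(n-r)(x+y)\Big\}\\
&\times p^nb_xb_yb_0^{r-2}\,(x-y)(xy)^{(r-3)/2}\,dx\,dy .
\end{aligned}
\]
This risk is at least the right side of \eqref{eq:sb}.
\end{corollary}
\begin{proof}
Write $S=\mathbf G^\top\mathbf U\mathbf G$, where $\mathbf U=\diag(U_i)$ and $\mathbf G$ is an $n\times r$ standard Gaussian matrix. Condition \eqref{eq:int} follows from the Gaussian case and $\tr S^{-1}\le(\sum_iU_i^{-1})\tr(\mathbf G^\top\mathbf G)^{-1}$.

Let $x>y$ be the eigenvalues of $\Theta^\top\Theta$. Under $P_\Theta$ the law of $U$ is reweighted by $\zeta/p$, and $Z\mid U\sim N(0,U(I+2U\Theta\Theta^\top)^{-1})$. Thus $p_\Theta=p$, and $C_\Theta$ has eigenvalues $b_x$, $b_y$ and $b_0$, the last with multiplicity $r-2$. Given $(U,Z)$ the residual has mean zero and variance $v_0+v_1U$, so $w_\Theta=w_\lambda$ and $s_\Theta=v_0+v_1b_0$. By the eigenvalue density of a $2\times2$ Wishart matrix \cite[Sec.~3.2]{muirhead}, the image of $\pi^{-r}d\Theta$ is $\frac{2^{r-2}}{(r-2)!}(x-y)(xy)^{(r-3)/2}dx\,dy$. The formula now follows from \eqref{eq:main}.

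For the inequality, the estimation error given $(\mathbf U,\mathbf G)$ is $v_0\tr S^{-1}+v_1|S^{-1}\mathbf G^\top\mathbf U|^2$. Jensen's inequality gives $\E[\tr S^{-1}\mid\mathbf G]\ge\tr(\mathbf G^\top\mathbf G)^{-1}$. The matrix $S^{-1}\mathbf G^\top\mathbf U$ is a left inverse of $\mathbf G$, so by the Gauss--Markov theorem its squared norm has the same lower bound.
\end{proof}

The corollary gives the quantity estimated by simulation in the multivariate-$t$ row of \cite[Table~3]{sb}, and it proves that the direction of the discrepancy found there holds for all these mixtures.

\subsection{An expansion that is uniform in the dimension}
We now assume only the small-ball condition of \cite{mourtada}: for some $K\ge1$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq:smallball}
\Pr(|u^\top Z|\le\tau)\le(K\tau)^\alpha\qquad\text{for all }|u|=1,\ \tau>0 .
\end{equation}
It implies nondegeneracy, and it holds with $\alpha=1$ when the one-dimensional marginals have uniformly bounded densities. Put $q=2/\alpha$ and $M_\Theta=p_\Theta C_\Theta$. The next lemma bounds the quantities in \eqref{eq:sandwich} in terms of $p_\Theta$, whose law is known.

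\begin{lemma}[Control by the retained fraction]\label{lem:small}
Under \eqref{eq:smallball},
\[
|\Theta|^2\le\tfrac32K^2(p_\Theta^{-q}-1),\qquad \|M_\Theta^{-1}\|\le K^2(2/p_\Theta)^{1+q},
\]
and \eqref{eq:int} holds for $n>r+q$.
\end{lemma}
\begin{proof}
For $|u|=1$ the variable $K^2(u^\top Z)^2$ stochastically dominates $\mathsf b\sim\operatorname{Beta}(\alpha/2,1)$. If $\mathsf g\sim\operatorname{Gamma}(1+\alpha/2)$ is independent of $\mathsf b$, then $\mathsf b\mathsf g\sim\operatorname{Gamma}(\alpha/2)$. Since $\E\mathsf g\le3/2$, Jensen's inequality gives $\E e^{-3s\mathsf b/2}\le\E e^{-s\mathsf b\mathsf g}=(1+s)^{-\alpha/2}$ for $s\ge0$. Now $|\Theta^\top Z|^2$ is $|\Theta|^2$ times a convex combination of two squares $(u^\top Z)^2$ with $|u|=1$. Convexity of the exponential gives $p_\Theta\le\{1+2|\Theta|^2/(3K^2)\}^{-\alpha/2}$, which is the first bound.

For the second, $u^\top M_\Theta u\ge\tau^2\{p_\Theta-(K\tau)^\alpha\}$ because $k_\Theta\le1$; choose $(K\tau)^\alpha=p_\Theta/2$. Finally, the first bound and the beta law show that $\E\tr S^{-1}=\int|\Theta|^2d\nu_n$ is finite for $n-r+1>q$. Applied to $n-1$ observations, this gives \eqref{eq:int}.
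\end{proof}

\begin{theorem}[Risk up to second order]\label{th:expansion}
Assume \eqref{eq:smallball} and, for all unit vectors $u$,
\[
\E(u^\top Z)^4\le\kappa,\qquad \E\big[e^2\{1+(u^\top Z)^4\}\big]\le\sigma^2 .
\]
Let $m=\lceil3+8/\alpha\rceil$, $n\ge r+m$ and $\varepsilon_n=(r/n)^2(1-r/n)^{-m}$. There is a constant $c$, depending only on $\alpha$, $K$ and $\kappa$, such that
\begin{equation}\label{eq:expvar}
\Big|\,\E|\hw-w|^2-\frac1n\E[e^2|Z|^2]\,\Big|\le c\sigma^2\varepsilon_n .
\end{equation}
If also $\E(u^\top Z)^6\le\kappa$ for all unit $u$, then
\begin{equation}\label{eq:expbias}
\Big|\,\E\hw-w+\frac1n\E[e|Z|^2Z]\,\Big|\le c\sigma\varepsilon_n .
\end{equation}
When all these assumptions hold for $V=V_\lambda$,
\begin{equation}\label{eq:expmix}
\Big|\,\mathcal E_{A,\lambda}-B_A-\lambda^2D_A-\frac1n\E\big[|Z|^2e_\lambda(e_\lambda-2\lambda\Delta^\top Z)\big]\Big|
\le c\sigma\big(\sigma+\lambda\sqrt{D_A}\big)\varepsilon_n .
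\end{equation}
\end{theorem}
\begin{proof}
Drop the subscript $\Theta$ from $k$, $p$ and $M$, and put
\[
t=|\Theta|^2,\quad \Gamma=\E[e^2ZZ^\top],\quad g=\E[eZ(1-k)],\quad d=w_\Theta-w=-M^{-1}g .
\]
The last equality uses $\E[eZ]=0$. Lemma~\ref{lem:small} gives $t\le c(1-p)p^{-q}$. Considering $p\ge1/2$ and $p<1/2$ separately, we obtain $\min(1,t)\le c(1-p)$. Since $1-k\le\min(1,|\Theta^\top Z|^2)$, the moment assumptions and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:three}
\|I-M\|\le c(1-p),\quad |g|\le c\sigma(1-p),\quad \|\E[e^2ZZ^\top(1-k)]\|\le c\sigma^2(1-p).
\end{equation}
Hence $|d|\le c\sigma(1-p)p^{-1-q}$. The matrix $N=p\Gamma_\Theta=\E[(e-Z^\top d)^2ZZ^\top k]$ satisfies
\[
\|N-\Gamma\|\le c\sigma^2(1-p)+2\sigma\sqrt\kappa\,|d|+\kappa|d|^2\le c\sigma^2(1-p)p^{-2-2q}.
\]
Therefore $C_\Theta^{-1}\Gamma_\Theta-\Gamma=M^{-1}\{N-\Gamma+(I-M)\Gamma\}$ has norm at most $c\sigma^2(1-p)p^{-3-3q}$. Because $m\ge3+4q$,
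\begin{equation}\label{eq:point}
|d|^2+\big|\tr\{(C_\Theta^{-1}\Gamma_\Theta-\Gamma)\Theta\Theta^\top\}\big|\le c\sigma^2(1-p)^2p^{-m}.
\end{equation}
For $j\in\{1,2\}$ and integers $0\le l\le m$, the beta law in Lemma~\ref{lem:mix} gives
\begin{equation}\label{eq:beta}
\int(1-p)^jp^{-l}d\nu_n=\frac{(n)_l}{(n-r)_l}\prod_{i=0}^{j-1}\frac{r+i}{n-l+1+i}\le c\,(r/n)^j(1-r/n)^{-l}.
\end{equation}
Thus Proposition~\ref{prop:sandwich} applies. With $H=\E S^{-1}=\int\Theta\Theta^\top d\nu_n$, integration of \eqref{eq:point} gives
\[
\big|\,\E|\hw-w|^2-\tr(\Gamma H)\big|\le c\sigma^2\varepsilon_n .
\]
Next, $\|C_\Theta^{-1}-I\|=\|M^{-1}(pI-M)\|\le c(1-p)p^{-(m-1)}$, and $H=(n-r+1)^{-1}\int C_\Theta^{-1}d\nu_n$ by \eqref{eq:inverse}. So \eqref{eq:beta} yields
\begin{equation}\label{eq:H}
\|H-I/n\|\le c\,\varepsilon_n/r .
\end{equation}
Since $\tr\Gamma\le r\sigma^2$, this proves \eqref{eq:expvar}.

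For the bias, $\E\hw-w=\int d\,d\nu_n$ by Proposition~\ref{prop:moments}. By \eqref{eq:three}, $|d+g|=|M^{-1}(I-M)g|\le c\sigma(1-p)^2p^{-m}$. The inequality $|1-e^{-x}-x|\le x^2/2$ for $x\ge0$, the Cauchy--Schwarz inequality and the sixth-moment bound give
\[
\big|g-\E[eZ\,|\Theta^\top Z|^2]\big|\le c\sigma t^2\le c\sigma(1-p)^2p^{-m}.
\]
Integrating, $|\E\hw-w+\E[eZ\,Z^\top HZ]|\le c\sigma\varepsilon_n$. For unit vectors $u$ and $v$ we have $|\E[e\,(u^\top Z)(v^\top Z)^2]|\le\sigma\sqrt\kappa$. By the spectral decomposition of $H-I/n$ and \eqref{eq:H}, replacing $H$ by $I/n$ changes the expression by at most $c\sigma\varepsilon_n$. This proves \eqref{eq:expbias}, and \eqref{eq:expmix} follows from \eqref{eq:split}.
\end{proof}

The leading terms in \eqref{eq:expvar} and \eqref{eq:expbias} are classical \cite{white,rilstone}; the content of the theorem is the remainder. Under \eqref{eq:smallball} and the same fourth-moment condition on $Z$, Mourtada \cite[Proposition~3]{mourtada} proves an upper bound with the leading term of \eqref{eq:expvar} and a remainder of order $(r/n)^{3/2}$, for $n$ above a constant multiple of $r/\alpha$. His condition on the residual differs from ours, but both hold on his misspecified class, in which $\E[e^2\mid Z]$ is bounded. On that class \eqref{eq:expvar} is two-sided, has the smaller remainder and requires only that $n-r$ exceed a constant. The order $(r/n)^2$ cannot be lowered, since $r/(n-r-1)-r/n\ge(r/n)^2$ in the Gaussian linear model.

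For a fixed law with $D_A>0$ that satisfies the assumptions for both $Y$ and $T$, comparing the coefficients of the two quadratics in \eqref{eq:expmix} gives
\begin{equation}\label{eq:lambdaasym}
\lambda_{\mathrm{unc}}=\frac{\E[|Z|^2e_Y(e_Y-e_T)]+\E[|Z|^2e_Y\,\Delta^\top Z]}{nD_A}+O(n^{-2}).
\end{equation}
The two terms are of the same order in $n$. Inserting a sandwich variance into \eqref{eq:sb} recovers only the first, and Corollary~\ref{cor:sign} shows that the second can change the sign.

\section{Scope and limitations}\label{sec:limits}
The results concern a linear head, squared loss and independent, identically distributed records. The representation and the teacher must be fixed before the sample is drawn. Adapters fitted to the labels, teachers fitted on overlapping records and heads trained by cross-entropy are not covered.

The definition of the risk is an integral in $n(r+1)$ variables. Theorems~\ref{th:main} and~\ref{th:ridge} reduce it to $2r$ variables, with an integrand built from weighted second moments of one observation. Symmetry can reduce it further, as in Corollaries~\ref{cor:sign} and~\ref{cor:t}. We make no claim about the cost of evaluating it for a general law in high dimension, and we report no simulations.

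When the design is degenerate or \eqref{eq:int} fails, the unpenalized risk is obtained only as the limit in Theorem~\ref{th:ridge}. The constants in Theorems~\ref{th:gauss} and~\ref{th:expansion} and the exponent $m$ have not been optimized.

\section{Conclusion}\label{sec:conclusion}
The risk of a least-squares head trained on outcomes and teacher targets can be computed exactly without Gaussian or linear assumptions. The formula of \cite{sb} keeps its structure, with the coefficients and residual moments taken under a random reweighting of the population. The Gaussian linear model is a case in which this reweighting leaves them unchanged.

Three points follow for anyone who uses the linear formula to choose a teacher weight.
\begin{enumerate}
\item \emph{Location of the residual.} On a Gaussian representation the estimation error is governed by the squared residual weighted by a known function of $|Z|^2$ (Theorem~\ref{th:gauss}). The unweighted formula is reliable when $r$ is large and the residual has moderate kurtosis.
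\item \emph{Tails of the design.} For linear targets on a Gaussian scale mixture the linear formula is a lower bound, and Corollary~\ref{cor:t} supplies the exact value.
\item \emph{Direction of the teacher bias.} Under misspecification the best weight depends at leading order on the direction of the teacher bias as well as on its size \eqref{eq:lambdaasym}.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{sb} A. Sudjianto and D. Burakov. Teacher supervision, fixed representations and calibration: exact risk calculations for candidate-scoring decision models. arXiv:2610.26797, 2026.
\bibitem{breiman} L. Breiman and D. Freedman. How many variables should be entered in a regression equation? \emph{J. Amer. Statist. Assoc.} 78, 1983.
\bibitem{white} H. White. Using least squares to approximate unknown regression functions. \emph{Internat. Econom. Rev.} 21, 1980.
\bibitem{rilstone} P. Rilstone, V. K. Srivastava and A. Ullah. The second-order bias and mean squared error of nonlinear estimators. \emph{J. Econometrics} 75, 1996.
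\bibitem{mourtada} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022. Numbering as in arXiv:1912.10754.
\bibitem{jo} D. U. Jo and D. Um. Whether to distill across modalities: an exact gain identity and a decision rule. arXiv:2612.33771, 2026.
\bibitem{skovgaard} I. M. Skovgaard. On the density of minimum contrast estimators. \emph{Ann. Statist.} 18, 1990.
\bibitem{dwh} M. Derezi\'nski, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.} 23, 2022. arXiv:1907.03411.
\bibitem{recher} C. Recher, M. Kieburg, T. Guhr and M. R. Zirnbauer. Supersymmetry approach to Wishart correlation matrices: exact results. arXiv:1012.1234, 2010.
\bibitem{sawa} T. Sawa. Finite-sample properties of the $k$-class estimators. \emph{Econometrica} 40, 1972.
\bibitem{vdv} H. R. van der Vaart. A note on Wilks' internal scatter. \emph{Ann. Math. Statist.} 36, 1965.
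\bibitem{dw} M. Derezi\'nski and M. K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.} 19, 2018.
\bibitem{rhee} K. Rhee, H. Byun and J. Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877, 2026.
\bibitem{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\end{thebibliography}

\end{document}
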